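# THE COMPLEXITY EXPONENT OF STRONGLY CONVEX–STRONGLY CONCAVE MINIMAX PROBLEMS WITH POINTWISE NEARLY DIAGONAL JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal conjugate gradient like methods rebuild a diagonal curvature model at every iterate. We determine how much can be gained when such a model is accurate everywhere, for minimax problems as well as for minimization. Let $\mathcal L(x,y)$ be $C^2$, $L$-smooth, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Suppose that at each point an unknown diagonal scaling, which may vary arbitrarily with the point, brings the Jacobian of $(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ within $(\kappa-1)/(\kappa+1)$ of the identity. For every fixed $\kappa>1$, the dimension-free number of oracle calls needed to halve the distance to the saddle point is
$$\Big(\frac{L}{\sqrt{\mu_x\mu_y}}\Big)^{\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+o(1)}.$$
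The upper bound is attained by a deterministic, matrix-free, first-order method that is given $\kappa,L,\mu_x,\mu_y$. The lower bound holds in polynomially large dimension, even for randomized methods with exact Hessians.

2020 *Mathematics Subject Classification.* 90C47, 90C60, 65K05.

*Key words and phrases.* Diagonal preconditioning, minimax optimization, oracle complexity, linear convergence.

## 1. Introduction.

Diagonal approximations of the Hessian are a cheap way to put curvature information into a large-scale method. The multivariate spectral method [3] takes them from componentwise secant ratios. Mohammad, Sulaiman and Mamat [9] combine these ratios with the Polak–Ribière–Polyak and Liu–Storey directions. Such methods recompute the diagonal at every step, so they are aimed at problems whose curvature is nearly diagonal at each point, with a diagonal that changes from point to point. The rate stated in [9] depends on the dimension and the unscaled curvature bounds, and does not quantify a gain from this structure.

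For unstructured problems, the dimension-free complexity is of order $\sqrt{L/\mu}$ for minimization [11, 12]. For minimax problems it is of order $Q=L/\sqrt{\mu_x\mu_y}$, up to logarithms [7, 15]. Guarantees relative to a single diagonal scaling, valid on the whole space, are given in [2, 6], [13, Table 37] and, for linear systems, [4]. Moallemi and Van Roy [8] allow a varying diagonal, but assume diagonal dominance with fixed weights and access to the individual terms of the objective.

This paper assumes only that a good scaling exists at each point. Let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, with $\kappa>1$ fixed. Under Suppositions 2.1 and 2.2 below, the contributions are:

- A Gaussian comparison inequality that allows approximate subgradients to be averaged with different weights in different coordinates.
- A deterministic method that finds the saddle point to relative accuracy $\epsilon$ in $Q^{\theta+o(1)}\log(1/\epsilon)$ calls, in every dimension.
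- A lower bound of $Q^{\theta-o(1)}$ calls for all randomized methods with a local oracle, in dimension polynomial in $Q$.

For example, $\kappa=4$ gives the cube root of the classical complexity. No $\kappa>1$ removes the polynomial dependence on $Q$. Minimization is the case without $y$, where $Q=\sqrt{L/\mu}$.

Several ingredients have precedents. Alternating descent steps with the collection of approximate subgradients goes back to Wolfe [14], and recursion over curvature scales is used in [5]. Nested solution of minimax problems is standard; see [7]. The proof of Lemma 2.4 uses the classical heat-flow method, as in Neeman's inequality for Hadamard-product Hessian conditions [10]. Section 5 starts from a bilinear chain of the kind used in [15], and adapts the random embedding and soft projection of [1].

Section 2 derives the method, and Sections 3 and 4 analyze it. Section 5 constructs the worst-case problems. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. Products, quotients, roots, signs, absolute values and inequalities of vectors are componentwise. The positive constants $c,C$ may change from line to line. They and the threshold $R_0$ depend only on $\kappa$.

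## 2. Algorithm.

Consider
$$\min_x\max_y\ \mathcal L(x,y).\tag{1}$$
Write $z=(x,y)$, $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ and $J=F'$. Put $q=\sqrt\kappa$ and $\rho=(\kappa-1)/(\kappa+1)$, and define
$$\mathcal K=\{D^{1/2}(I+E)D^{1/2}:\ D\succeq0\text{ diagonal},\ \|E\|\le\rho\}.$$

**Supposition 2.1.** $\mathcal L$ is $C^2$, and everywhere $\|\nabla^2\mathcal L\|\le L$, $\nabla^2_{xx}\mathcal L\succeq\mu_xI$ and $-\nabla^2_{yy}\mathcal L\succeq\mu_yI$, with $\mu_x,\mu_y>0$.

**Supposition 2.2.** $J(z)\in\mathcal K$ for every $z$.

The variable $y$ may be absent, in which case we set $\mu_y=L$. The resulting class of convex functions, with $\mu=\mu_x$, is denoted by $\mathcal F(\mu,L)$.

**Lemma 2.3.** (i) *$\mathcal K$ is a closed convex cone. It is preserved by taking principal submatrices and inverses.*

(ii) *A symmetric $H$ belongs to $\mathcal K$ if and only if $D\preceq H\preceq\kappa D$ for some diagonal $D\succeq 0$.*

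(iii) *If $f\in\mathcal F(\mu,L)$ and $p=\nabla f(x+s)-\nabla f(x)$, then $|s|^T|p|\le q\,s^Tp$.*

*Proof.* Membership of $J$ means that, for some diagonal $D\succeq0$ and all $a,b$,
$$|a^T(J-D)b|\le\tfrac\rho2(a^TDa+b^TDb).$$
This condition is convex in $(J,D)$, passes to principal submatrices, and gives $D_{ii}\le J_{ii}/(1-\rho)$, from which closedness follows. Expanding squares shows that $\|p-s\|\le\rho\|s\|$ is equivalent to $\|(1-\rho^2)s-p\|\le\rho\|p\|$. Hence
$$(I+E)^{-1}=(1-\rho^2)^{-1}(I+E'),\qquad\|E'\|\le\rho.\tag{2}$$
This proves (i). Part (ii) follows from $\kappa=(1+\rho)/(1-\rho)$.

For (iii), write $p=Hs$, where the averaged Hessian $H$ lies in $\mathcal K$. With $D$ as in (ii), $s^TDs\le s^Tp$ and $p^TD^{-1}p\le\kappa s^Tp$. Apply Cauchy–Schwarz. □

We solve (1) by two nested minimizations, so we first need a method for $f\in\mathcal F(\mu,L)$ that tolerates oracle errors. Let $f^*$ be the convex conjugate, and put
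$$\Phi_x(p)=f(x)+f^*(p)-p^Tx\ge0 .$$
This is the error of $p$ as a subgradient at $x$. In particular $\Phi_x(0)=f(x)-\min f$. By Lemma 2.3, $\nabla^2\Phi_x\in\mathcal K$. Since $\Phi_x$ is nonnegative, $1/\mu$-smooth and $1/L$-strongly convex,
$$\Phi_x(p+e)\le2\Phi_x(p)+\|e\|^2/\mu,\qquad\|p-\nabla f(x)\|^2\le2L\Phi_x(p).\tag{3}$$

In the next two lemmas, $\Phi\ge0$ is any $C^2$ function whose Hessian is bounded and lies in $\mathcal K$. The vectors $W,W',\tilde W$ are independent standard Gaussians in $\mathbb R^d$, and
$$(\mathcal T\psi)(w)=\mathbb E\,\psi\big(w/q+\sqrt{1-1/\kappa}\,W'\big).$$

**Lemma 2.4.** *For bounded, almost everywhere continuous functions $\psi_i$ and orthogonal matrices $O_i$,*
$$\mathbb E\,\Phi\big((\mathcal T\psi_i(O_iW))_i\big)\le\mathbb E\,\Phi\big((\psi_i(W))_i\big).$$

*Proof.* Let $\Psi_i(w,s)=\mathbb E\psi_i(w+\sqrt s\,W')$, so that $\partial_s\Psi_i=\frac12\Delta\Psi_i$. Define
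$$X_i(t)=\Psi_i\Big(\sqrt t\,W+\sqrt{(1-t)/\kappa}\,O_i\tilde W,\ (1-t)(1-1/\kappa)\Big).$$
The two sides are the limits of $\mathbb E\Phi(X(t))$ at $t=0$ and $t=1$. Differentiate for $0<t<1$ and integrate by parts in $W$ and $\tilde W$. The terms $\partial_i\Phi\,\Delta\Psi_i$ have total coefficient $\frac12[1-1/\kappa-(1-1/\kappa)]=0$. With $a_i=\nabla\Psi_i$ and $H=\nabla^2\Phi(X(t))$, the derivative is
$$\tfrac12\,\mathbb E\sum_{i,l}H_{il}\big[a_i^Ta_l-\kappa^{-1}(O_i^Ta_i)^T(O_l^Ta_l)\big].$$
If $D\preceq H\preceq\kappa D$, the first sum is at least $\sum_iD_{ii}\|a_i\|^2$ and the subtracted sum is at most this quantity. So the derivative is nonnegative. □

**Lemma 2.5.** (i) *Let $c_0=\frac2\pi\arcsin(1/q)$. If $|e|\le c_0|v|$, then $\Phi(p+e)\le\Phi(p+v)+\Phi(p-v)$.*

(ii) *For every sufficiently large $m$ there is a number*
$$0\le\pi_m\le\omega:=2\big(\log^2m/m\big)^{1/\theta}$$
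*with the following property. Take vectors $p^1,\dots,p^m$ and indices $j(i)\in\{0,\dots,m\}$. If $j(i)=0$, let $p_i$ be the mean of the $p_i^s$. Otherwise let*
$$p_i=\pi_mp_i^{j(i)}+\frac{1-\pi_m}{m-1}\sum_{s\ne j(i)}p_i^s .$$
*Then $\Phi(p)\le\sum_s\Phi(p^s)$.*

*Proof.* In both parts we restrict the left side of Lemma 2.4 to an event, using $\Phi\ge0$, and apply Jensen's inequality conditionally on that event.

For (i), take $d=1$, $\psi_i(w)=p_i+v_i\operatorname{sgn}w$, $O_i=\pm1$ and the event $W>0$. Since $\mathbb E[\mathcal T\operatorname{sgn}(W)\mid W>0]=c_0$, the claim holds at every vertex of the box. Convexity gives the rest.

For (ii), index the coordinates of $W$ by $0,\dots,m$. Put $\psi_i(w)=p_i^s$, where $s$ maximizes $w_s$ over $1\le s\le m$. Let $O_i$ exchange coordinates $0$ and $j(i)$. Take the event $W_0\le-t$, where $t^2=2\log m-4\log\log m$. Its probability $P$ is at least $c(\log m)^{3/2}/m\ge1/m$.

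By symmetry the conditional mean has the stated form. Here $\pi_m$ is the conditional probability that $W_0/q+\sqrt{1-1/\kappa}\,W_0'$ exceeds $m-1$ independent standard normals. For this to happen, either all of them are below $t$ or this variable is above $t$. Since $(1+1/q)^2/(1-1/\kappa)=1/\theta$,
$$\pi_m\le(1-P)^{m-1}+e^{-t^2/(2\theta)}\le\omega.\qquad\square$$

Thus every coordinate may give one of the $m$ vectors a weight of about $m^{-1/\theta}$ in place of $1/m$. The method arranges that each coordinate needs to do this for only one vector.

Let $R=L/\mu$. By enlarging $L$ we may assume $R\ge R_0$. Set
$$\Lambda=\log R,\qquad\lambda=\Lambda^2,\qquad m=\big\lceil e^{\sqrt{\Lambda\log\Lambda}}\big\rceil,\qquad K=\Big\lceil\frac{\Lambda}{2\log(1/\omega)}\Big\rceil,$$
$$\varepsilon=m^{-\lceil2/\theta\rceil-2},\qquad h=\varepsilon^4,\qquad\eta=\frac h{2q+2}.$$
Since $\log(1/\omega)=\theta^{-1}\log m-O(\log\Lambda)$,
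$$\omega^{2K}\le1/R,\qquad m^K\le R^{\theta/2}m^C,\qquad C^K\Lambda^C=m^{o(1)},\qquad m=R^{o(1)}.\tag{4}$$

Given $\gamma_0>0$, put $\gamma_\ell=(m/4)^\ell\gamma_0$. The oracle returns $\tilde f$ and $\tilde g$ with
$$|\tilde f-f|\le R^{-4}\gamma_0,\qquad\|\tilde g-\nabla f\|\le R^{-4}\sqrt{L\gamma_0}.\tag{5}$$
For $\beta\ge\gamma_0/4$, we say that $x'$ *improves on $x$ by $\beta$* if $\tilde f(x')\le\tilde f(x)-2\beta$. If this test passes, $f(x')\le f(x)-\beta$. If it does not, $f(x')>f(x)-3\beta$.

A call of level $\ell$ receives a point $x$ and a list of $K-\ell$ pairs of vectors $(w,H)$ satisfying
$$w\ge0,\qquad\|w\|_1\le1,\qquad H\ge R^{-1}\sqrt{L\gamma_0w}.$$
Quotients with numerator $w_i=0$ are read as zero. The call either *succeeds*, returning $x'$ with $f(x')\le f(x)-\gamma_\ell$, or *fails*, returning three nonnegative vectors $(A,M,Z)$.

Let $t_j=jh$. For $|j|\le1/h$, let $\nu_j$ be proportional to $e^{-\lambda|t_j|}$, with $\sum\nu_j=1$.

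---

**Algorithm 1: level 0 (a probe)**

**Step 1:** If $x-\tilde g(x)/L$ improves on $x$ by $\gamma_0$, return it. Otherwise set $\bar x=x$ and $r=\frac{\gamma_0}{KR}\sum w/H$, summing over the list.

**Step 2:** If some $\bar x+t_jr$ with $|j|\le 1/h$ improves on $x$ by $\gamma_0$, return it. Otherwise compute
$$u=\sum_j\nu_j\tilde g(\bar x+t_jr),\qquad b=\sum_j\nu_jt_j\tilde g(\bar x+t_jr),\qquad a=|u|+|b|.$$

**Step 3:** If $r^T|u|>\varepsilon^3\gamma_0$, replace $\bar x$ by $\bar x-\eta r\operatorname{sgn}u$ and go to Step 2.

**Step 4:** For each pair put $\chi=wa/(a+H)$, let $X$ be the least integer power of $2$ with $X\ge R^{-1}+\|\chi\|_1$, and put
$$\mathcal U=\Big\{i:\ r_i<\frac{\varepsilon^2\gamma_0w_i}{X(a_i+H_i)}\Big\}.$$
If some pair has $\sum_{i\in\mathcal U}\chi_i>\varepsilon X$, choose one such pair, multiply $r_i$ by $1+\eta$ for $i\in\mathcal U$, and go to Step 2.

**Step 5:** Fail with $(A,M,Z)=(a,|u|,|u|)$.

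---

**Algorithm 2: level $\ell\ge1$**

**Step 1:** Set $x'=x$, $\beta=\gamma_\ell/m$ and $A=M=Z=S=0$.

**Step 2:** If $x'$ improves on $x$ by $\gamma_\ell$, return it.

**Step 3:** Put $v=(x'-x)/m$, $\hat x=x'-v$ and $\check x=\hat x-c_0|v|\operatorname{sgn}\tilde g(\hat x)$. If $\hat x$ or $\check x$ improves on $x'$ by $\beta$, replace $x'$ by that point and go to Step 2.

**Step 4:** Put $w=S/\|S\|_1$ (zero if $S=0$) and $H^0=R^{-1}\sqrt{L\gamma_0w}$. Call level $\ell-1$ at $\hat x$. Its list consists of $(w,H^0)$ and the pairs $(w',H'+A)$, where $(w',H')$ ranges over the input list. If the call succeeds, replace $x'$ by its output and go to Step 2.

**Step 5:** Let $(A',M',Z')$ be the output of the failed call.
- Set $Z'_i=0$ wherever $M'_i\le\frac{c_0}2(H_i^0+A'_i)$.
- Wherever $Z'_i>0$, set $Z_i=\omega Z'_i+\sqrt{S_i}$.
- Add $A'$, $M'$, $(Z')^2$ to $A$, $M$, $S$, respectively.

After the $m$th execution of this step, fail with $(A,M,Z)$. Otherwise go to Step 2.

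---

**Remark 2.6.** A failed call of level $\ell\ge1$ has $m$ failed children. Following failed children down to level $0$ gives $m^\ell$ *retained probes*, with vectors $u^t,b^t,a^t$. We have $A=\sum_ta^t$ and $M=\sum_t|u^t|$. An input pair $(w,H)$ reaches the $t$th retained probe as $(w,H+\sum_{s<t}a^s)$.

## 3. Convergence results.

**Lemma 3.1.** *Algorithm 1 makes at most $C\varepsilon^{-11}$ oracle calls. If it fails, then*
$$\Phi_x(u\pm b)\le C\lambda\gamma_0,\qquad\|a\|^2\le C\lambda L\gamma_0,\tag{6}$$
*and every pair in its list satisfies*
$$\sum_i\frac{w_i|u_i|}{a_i+H_i}\le4\varepsilon\Big(\frac1R+\sum_i\frac{w_ia_i}{a_i+H_i}\Big).\tag{7}$$

*Proof.* Write $\gamma=\gamma_0$. If Step 1 does not return, then $\|\nabla f(x)\|^2\le7L\gamma$, so $f(x)-\min f\le4R\gamma$. Every pair has $\|w/H\|\le R/\sqrt{L\gamma}$. Hence $\|r\|\le\sqrt{\gamma/L}$ initially. Since $X\ge1/R$, at all times
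$$r\le3R\gamma\sum w/H,\qquad\|r\|\le R^3\sqrt{\gamma/L}.\tag{8}$$

*Number of enlargements.* Fix a pair and one of the $O(\Lambda)$ possible values of $X$. Number the enlargements made for them in Step 4 by $s=1,\dots,n_1$. Each index belongs to at most $n_0=\lceil C\Lambda/\eta\rceil$ of the sets $\mathcal U_s$, because it cannot belong to one after $r_i$ has grown by a factor $KR^2$.

Suppose $s<s'$, $i\notin\mathcal U_s$ and $i\in\mathcal U_{s'}$. As $r$ never decreases, $a_i^s>a_i^{s'}$, and so $\chi_i^s\ge\chi_i^{s'}$. Consequently
$$\chi_i^{s'}\le\frac1{n_0}\sum_{s\le2n_0}\chi_i^s\qquad(s'>2n_0,\ i\in\mathcal U_{s'}).$$
Summing over these $s'$ and $i$ gives $(n_1-2n_0)\varepsilon X\le2n_0X$. The total number of enlargements is therefore at most $C\Lambda^3/(\varepsilon\eta)$.

*A descent estimate.* Put
$$g_j=\nabla f(\bar x+t_jr),\qquad d_j=r^Tg_j,\qquad V=\sum_j\nu_jf(\bar x+t_jr).$$
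Let $p$ be the gradient difference along a displacement $hr+e$ with $|e|\le\eta r$. Lemma 2.3(iii) gives
$$(h-\eta)r^T|p|\le q\big(hr^Tp+\eta r^T|p|\big),$$
that is, $r^T|p|\le2q\,r^Tp$. Let $g'=\nabla f(\bar x+t_jr+e)$. Apply the last inequality to $g'-g_{j-1}$, $g_{j+1}-g'$, $g_j-g_{j-1}$ and $g_{j+1}-g_j$, and add. This gives $r^T|g'-g_j|\le2q(d_{j+1}-d_{j-1})$. By convexity,
$$f(\bar x+t_jr+e)\le f(\bar x+t_jr)+g_j^Te+2q\eta(d_{j+1}-d_{j-1}).\tag{9}$$

We show by induction that $V\le f(x)+\gamma$. Initially $V\le f(x)+\gamma/2$. Suppose the bound holds and Step 2 does not return. Then the numbers $\varphi_j=f(\bar x+t_jr)-f(x)+3\gamma$ are positive, and $\sum\nu_j\varphi_j\le4\gamma$.

Since $f(\bar x)\le V$, (8) gives $|d_j|\le R^7\gamma$ for $|t_j|\le2$. For $|t_j|\ge1/2$ we have $\nu_j\le e^{-\lambda/2}$, so these indices contribute at most $h\gamma$ to each of the next two sums. For $|t_j|<1/2$, put $k=\lceil1/(\lambda h)\rceil$. Convexity gives $|d_j|\le\lambda(\varphi_{j+k}+\varphi_{j-k})$, and $\nu_j\le e^2\nu_{j\pm k}$. Therefore
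$$\sum_j\nu_j|d_j|\le C\lambda\gamma,\qquad\sum_j\nu_j(d_{j+1}-d_{j-1})\le C\lambda^2h\gamma.\tag{10}$$
The second inequality follows from the first by summation by parts, using $|\nu_{j-1}-\nu_{j+1}|\le3\lambda h\nu_j$ at interior indices.

Let $\bar u,\bar b$ be the values of $u,b$ for exact gradients. By (5) and (8), both $r^T|u-\bar u|$ and $r^T|b-\bar b|$ are at most $h\gamma$. Thus (9) and (10) bound the change in $V$ by its computed linear term plus
$$C\eta\lambda^2h\gamma\le\eta\varepsilon^3\gamma/2.$$
So Step 3 decreases $V$ by at least $\eta\varepsilon^3\gamma/2$. Step 4 increases it by at most $2\eta\varepsilon^2\gamma$, because $\sum_{\mathcal U}r_ia_i\le\varepsilon^2\gamma$. All enlargements together add at most $C\Lambda^3\varepsilon\gamma\le\gamma/2$, which completes the induction.

Whenever Step 2 does not return, $V>f(x)-3\gamma$. By then Step 3 has moved $\bar x$ at most $8/(\eta\varepsilon^3)$ times. This proves the bound on the number of calls, and also $|\bar x-x|\le8r/\varepsilon^3$ at failure.

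*The output.* The vectors $\bar u\pm\bar b$ are convex combinations of the $g_j$, with weights $\nu_j(1\pm t_j)\le2\nu_j$. Hence
$$\Phi_x(\bar u\pm\bar b)\le2\Big[f(x)-V+\bar u^T(\bar x-x)+\sum_j\nu_jt_jd_j\Big]\le C\lambda\gamma,$$
since $r^T|\bar u|\le2\varepsilon^3\gamma$ at failure. Now (3) and $a=\max(|u+b|,|u-b|)$ give (6).

In the left side of (7), the indices in $\mathcal U$ contribute at most $\varepsilon X$. The others contribute at most $Xr^T|u|/(\varepsilon^2\gamma)\le\varepsilon X$. This proves (7). □

**Lemma 3.2.** *Algorithm 2 executes Step 3 at most $4m$ times. Whenever it reaches Step 4, every vector $p$ satisfies*
$$|p|^T|\hat x-x|\le Cm\big(\Phi_{\hat x}(p)+\beta\big),\qquad\Phi_x(p)\le\Phi_{\hat x}(p)+6\gamma_\ell+|p|^T|\hat x-x|.\tag{11}$$

*Proof.* At Step 3 we have $f(x)<f(x')+3m\beta$. By convexity, $f(\hat x)\le f(x')+3\beta$ and $f(\hat x-v)\le f(x')+6\beta$. Since $\gamma_{\ell-1}=4\beta$, every replacement of $x'$ lowers $f(x')$ by at least $\beta$. So there are at most $3m$ replacements, and at most $m$ failed children.

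At Step 4, both $f(\hat x)$ and $f(\check x)$ exceed $f(x')-3\beta$. Let $g=\nabla f(\hat x)$ and $B(e)=f(\hat x+e)-f(\hat x)-g^Te$. Then
$$\mu\|v\|^2\le B(v)+B(-v)\le12\beta.$$
Lemma 2.5(i) gives $B\le12\beta$ on the box $|e|\le c_0|v|$. As $f(\check x)\ge f(\hat x)-6\beta$, it follows that
$$c_0|g|^T|v|\le18\beta+2\|v\|\,\|\tilde g(\hat x)-g\|\le19\beta.$$
On the box we therefore have
$$p^Te-\Phi_{\hat x}(p)\le f(\hat x+e)-f(\hat x)\le31\beta.$$
Maximize over $e$ and use $\hat x-x=(m-1)v$ to get the first inequality in (11). The second follows from $\Phi_x(p)-\Phi_{\hat x}(p)=f(x)-f(\hat x)+p^T(\hat x-x)$. □

**Lemma 3.3.** *A failed call of level $\ell$ has $\|Z\|^2\le C\lambda L(3\omega^2m)^\ell\gamma_0$.*

*Proof.* For $\ell=0$ this is (6). For $\ell\ge1$, sum (7) over the retained probes of one failed child, for the pair $(w,H^0)$ created in Step 4. Using $a/(a+H)\le\log(1+a/H)$ and $m^K\le R$,
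$$\sum_i\frac{w_iM'_i}{H_i^0+A'_i}\le4\varepsilon\Big(1+\sum_iw_i\log\Big(1+\frac{A'_i}{H_i^0}\Big)\Big).$$
By Jensen's inequality and (6), the last sum is at most $\log(1+R\|A'\|/\sqrt{L\gamma_0})\le C\Lambda$. Hence the coordinates of $Z'$ that survive the zeroing in Step 5 satisfy
$$\sum_{i:\,Z'_i>0}S_i\le C\varepsilon\Lambda\|S\|_1,$$
where $S$ is taken before its update.

Let $Z^1,\dots,Z^m$ be the vectors $Z'$ after zeroing. Since $\varepsilon\le\omega^2/m^2$,
$$\|Z\|^2\le(2\omega^2+Cm\varepsilon\Lambda)\sum_j\|Z^j\|^2\le3\omega^2\sum_j\|Z^j\|^2.$$
The claim follows by induction. □

**Theorem 3.4.** *Let $f\in\mathcal F(\mu,L)$ with $R\ge R_0$, and let (5) hold. If a call of level $K$ fails at $x$, then $f(x)-\min f\le m^2\gamma_K$.*

*Proof.* By (6), (11) and induction, the retained probes of a failed call of level $\ell$ at a point $x$ satisfy
$$\Phi_x(u^t\pm b^t)\le C^{\ell+1}\lambda\gamma_\ell.\tag{12}$$
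We attach to each such call a product set $Y=\prod_iY_i$ with three properties.

(a) $Y_i$ contains the interval with center $m^{-\ell}\sum_tu_i^t$ and radius $c_0m^{-\ell}\sum_t|b_i^t|$. Every $p\in Y$ has $|p|\le(2/m)^\ell A$.

(b) $\Phi_x\le m\,C^{\ell+1}\lambda\gamma_\ell$ on $Y$.

(c) Some $p\in Y$ has $|p|\le Z+\zeta$, where $\zeta\ge0$ and $\|\zeta\|\le(2^{\ell+1}-2)\sqrt{L\gamma_0}/R$.

For $\ell=0$, take the box with center $u$ and radii $c_0|b|$, and use Lemma 2.5(i). For $\ell\ge1$, let $Y^1,\dots,Y^m$ belong to the failed children. Let $Y$ consist of all vectors produced by Lemma 2.5(ii), for all choices of $p^j\in Y^j$ and of the indices $j(i)$. This is a product set. Property (a) holds because plain averaging is allowed and all weights are at most $2/m$.

For (b), let $p\in Y^j$, and let $\hat x$ be the point at which that child was called. By (a), $|p|$ is at most $2^{\ell-1}$ times the average of $|u^t+b^t|+|u^t-b^t|$ over the child's retained probes. Apply the first inequality in (11) to these vectors, and use (12) at level $\ell-1$. We obtain $|p|^T|\hat x-x|\le C^{\ell+1}\lambda\gamma_\ell$.

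The induction hypothesis gives $\Phi_{\hat x}(p)\le mC^\ell\lambda\gamma_{\ell-1}=4C^\ell\lambda\gamma_\ell$. By the second inequality in (11), $\Phi_x(p)\le C^{\ell+1}\lambda\gamma_\ell$, provided the constant in (b) is sufficiently larger than that in (12). Lemma 2.5(ii) now gives (b). In particular, the factor $m$ does not accumulate over the levels.

For (c), start with the vectors $p^j$ supplied by the children. If Step 5 zeroes coordinate $i$ of child $j$, then $M'_i\le c_0(H_i^0+A'_i-M'_i)$. The interval in (a) then contains a number of absolute value at most $H_i^0$, and we replace $p_i^j$ by it. Thus
$$|p^j|\le Z^j+\zeta^j+H^{0,j}.$$
Let $j(i)$ be the last index with $Z_i^j>0$, or $0$ if there is none. The resulting vector satisfies
$$|p_i|\le\omega Z_i^{j(i)}+\frac1{m-1}\sum_{s<j(i)}Z_i^s+\frac2m\sum_s(\zeta^s+H^{0,s})_i,$$
with the first two terms absent if $j(i)=0$. By Cauchy–Schwarz those two terms total at most $Z_i$. The third defines $\zeta_i$, which proves (c).

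At level $K$, Lemma 3.3 and $\omega^{2K}L\le\mu$ show that the vector in (c) has $\|p\|^2\le C^{K+1}\lambda\mu\gamma_K$. By (3), (b) and (4),
$$f(x)-\min f=\Phi_x(0)\le2\Phi_x(p)+\|p\|^2/\mu\le m^2\gamma_K.\qquad\square$$

## 4. Linear convergence rate.

Write $\Gamma(R)=\exp\big(C\sqrt{\log R\,\log\log R}\big)$.

**Theorem 4.1.** *Let $f\in\mathcal F(\mu,L)$ with $R=L/\mu\ge R_0$. Let $\Delta\ge f(x_0)-\min f$ and $0<\tau\le\Delta/2$ be given. A point with $f(x)-\min f\le\tau$ can be found with at most*
$$R^{\theta/2}\,\Gamma(R)\log(\Delta/\tau)$$
*oracle calls. Errors of $R^{-5}\tau$ in values and $R^{-5}\sqrt{L\tau}$ in gradients are allowed. All queries lie within $R^4\sqrt{\Delta/L}$ of the minimizer.*

*Proof.* Start with $\gamma_K=\Delta$ and call level $K$ repeatedly. After a success, move to the returned point. After a failure, stop if $m^2\gamma_K\le\tau$, and otherwise halve $\gamma_K$.

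By Theorem 3.4 the output is correct, and at most $2m^2$ successes occur in a row. There are $O(\log(m^2\Delta/\tau))$ failures. By Lemmas 3.1 and 3.2, each call costs at most $C(5m)^K\varepsilon^{-11}$ evaluations. The bound follows from (4). Throughout, $\gamma_0\ge\tau/R$, so (5) holds.

All the points $x,x',\hat x,\bar x$ have values at most
$$f(x_0)+\gamma_0+\sum_\ell3\gamma_\ell/m\le f(x_0)+\Delta.$$
They therefore lie within $2\sqrt{\Delta/\mu}$ of the minimizer. Every other query is within $\|v\|$, $\|r\|$ or $\|\tilde g(x)\|/L$ of one of them. The last assertion follows from (8). □

From now on $R=\max\{L/\mu_x,L/\mu_y,R_0\}$, and $z^*$ is the saddle point. Since $Q^2\ge\max\{L/\mu_x,L/\mu_y\}$, we have $\Gamma(R)=Q^{o(1)}$ as $Q\to\infty$.

**Theorem 4.2.** *Let Suppositions 2.1 and 2.2 hold, with $\kappa,L,\mu_x,\mu_y$ known, and let $0<\epsilon\le1/2$. A deterministic method finds $z$ with $\|z-z^*\|\le\epsilon\|z_0-z^*\|$ using at most*
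$$Q^\theta\,\Gamma(R)\log(1/\epsilon)$$
*evaluations of $\mathcal L$ and $\nabla\mathcal L$. It stores $O(\log R)$ vectors.*

*Proof.* By restarting, it suffices to treat $\epsilon=1/2$. Lemma 2.3 gives $-\mathcal L(x,\cdot)\in\mathcal F(\mu_y,L)$ for each $x$. The maximizer $y(x)$ is $R$-Lipschitz.

The function $P(x)=\max_y\mathcal L(x,y)$ has Hessian $((J^{-1})_{xx})^{-1}$, which lies in $\mathcal K$. If $D$ is the scaling of $J$, then (2) gives
$$\mu_xI\preceq\nabla^2P\preceq(1+\rho)D_{xx}\preceq\kappa LI.$$
So $P\in\mathcal F(\mu_x,\kappa L)$. Eliminating $y$ thus preserves $\kappa$ and changes the smoothness constant only by a constant factor.

Let $d=\|F(z_0)\|/\min\{\mu_x,\mu_y\}$. Strong monotonicity and smoothness give $\|z_0-z^*\|\le d\le R\|z_0-z^*\|$. Apply Theorem 4.1 to $P$ with
$$\Delta=\kappa Ld^2,\qquad\tau=\mu_xd^2/(200R^4).$$
Every query $x$ has $\|y(x)-y_0\|\le R^Cd$. For any fixed $C'$, a second application of Theorem 4.1, to $-\mathcal L(x,\cdot)$, finds $y$ with $\|y-y(x)\|\le R^{-C'}d$ in $(L/\mu_y)^{\theta/2}\Gamma(R)$ calls. For large $C'$, the values $\mathcal L(x,y)$ and $\nabla_x\mathcal L(x,y)$ meet the error tolerances of the outer method.

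The outer output satisfies $\|x-x^*\|\le d/(10R^2)$. After one more inner solve,
$$\|z-z^*\|\le3d/(10R)\le\tfrac12\|z_0-z^*\|.$$
Multiplying the two call counts gives the bound. The lists contain $O(K^2)=O(\log R)$ vectors in total. □

## 5. Worst-case problems.

An oracle is *local* if its answer at $z$ depends only on $\mathcal L$ in an arbitrarily small neighborhood of $z$. This includes values, gradients and full Hessians. In particular it covers diagonal conjugate gradient like methods, with line search evaluations counted.

**Theorem 5.1.** *Suppose $L/\mu_x\ge R_0$, and either $y$ is absent or $L/\mu_y\ge R_0$. Consider a randomized method making fewer than $cQ^\theta/\log R$ calls to a local oracle. There is a problem of dimension at most $R^C$, satisfying Suppositions 2.1 and 2.2, on which its output $\hat z$ obeys*
$$\|\hat z-z^*\|\ge R^{-C}\|z_0-z^*\|$$
*with probability at least $1/2$. Consequently, a method that halves the expected distance to $z^*$ on every such problem, from every start, needs at least $cQ^\theta/\log^2R$ calls.*

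Normalize $L=2$ and $z_0=0$. Put
$$N=\lfloor cQ^\theta\rfloor,\qquad\alpha=(\mu_x/\mu_y)^{\theta/4},\qquad A=R^3.$$
Let $g$ be smooth, positive and nonincreasing, equal to $(1+s)^{1-q}$ for $s\ge-1/2$ and constant for $s\le-1$. Define
$$\phi(u,s)=\log\cosh u+(u-1)_+^{q+1}g(s),\qquad\sigma=\partial_u\phi.$$

For $x,y\in\mathbb R^N$, consider the equations
$$V_{j-1}-V_j=\sigma(U_j,x_j),\qquad U_j-U_{j+1}=\sigma(V_j,y_j)\qquad(1\le j\le N),\tag{13}$$
with $V_0/\alpha+\alpha U_1=A$ and $V_N=\alpha^2U_{N+1}$. They describe an electrical ladder in which $x$ controls the series elements and $y$ controls the shunts. If $y$ is absent, replace $\phi(V_j,y_j)$ by $V_j^2/2$. The bounds on $\sigma$ used below then hold trivially for the shunts.

Solving backwards from $V_N$ expresses all unknowns as continuous, strictly increasing functions of $V_N$ that vanish at $0$, with $V_0\ge V_N$ when $V_N\ge0$. So there is a unique solution. Its entries are positive, decrease in $j$, and are at most $R^4$.

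Equations (13) are the stationarity conditions in $(U,V)$ of
$$G=\sum_{j=1}^N\big[\phi(U_j,x_j)-\phi(V_j,y_j)+U_jV_j\big]-\sum_{j<N}U_{j+1}V_j+\frac{\alpha^2U_1^2}2-\alpha AU_1-\frac{V_N^2}{2\alpha^2}.$$
Let $\psi$ be smooth and convex, zero on $[-1/4,\infty)$ and affine on $(-\infty,-2]$. Choose it so that $\psi''$ attains its maximum, a sufficiently large constant times $R^{4(q+1)}$, throughout $[-1,-1/2]$.

Let $\mathcal L_0(x,y)$ be the stationary value of $G$ plus $\sum\psi(x_j)-\sum\psi(y_j)$. Write $u=(U,V)$ and $v_i=(u_i-1)_+$. The operator of $\mathcal L_0$ is
$$F_{0,i}(z)=v_i^{q+1}g'(z_i)+\psi'(z_i)\le0.$$

**Lemma 5.2.** *$F_0$ is $C^1$, and its Jacobian $J_0$ lies in $\mathcal K$. Moreover,*
$$\|F_0\|\le R^C,\qquad|(J_0)_{il}|\le\frac{R^C}{(1+|z_i|)(1+|z_l|)}.\tag{14}$$

*Proof.* Equations (13) have the form $\sigma(u_i,z_i)+(Tu)_i=\text{const}$, with $T+T^T\succeq0$. Since $\phi_{uu}>0$, the implicit function theorem gives
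$$J_0=P-B(I+\tilde T)^{-1}B,\qquad P=\operatorname{diag}(\phi_{ss}+\psi''),\qquad B=\operatorname{diag}\big(\phi_{us}/\sqrt{\phi_{uu}}\big),$$
where $\tilde T+\tilde T^T\succeq0$. We have
$$B_{ii}^2\le\frac{q+1}q\,v_i^{q+1}\frac{g'(z_i)^2}{g(z_i)}.$$
For $s\ge-1/2$, $g'^2/g=\frac{q-1}qg''$. Hence $B_{ii}^2\le(1-1/\kappa)P_{ii}$ there. The same inequality holds on $[-1,-1/2]$ by the choice of $\psi$, and below $-1$ because $B_{ii}=0$.

Write $(I+\tilde T)^{-1}=\frac12(I+O)$. Monotonicity of $\tilde T$ gives $\|O\|\le1$. Then
$$J_0=D-\tfrac12BOB,\qquad D=P-\tfrac12B^2,\qquad\tfrac12B^2\preceq\rho D,$$
so $J_0\in\mathcal K$. Finally, $|(J_0)_{il}|\le2\sqrt{D_{ii}D_{ll}}$ and $P_{ii}\le R^C(1+|z_i|)^{-2}$, while $g'$ and $\psi'$ are bounded by $R^C$. This gives (14). □

We next reduce the smoothness constant. As $F_0$ is monotone, $w\mapsto z=w+F_0(w)$ is a $C^1$ diffeomorphism. Put
$$\mathcal L_1(z)=\mathcal L_0(w)+\tfrac12\|w_x-x\|^2-\tfrac12\|w_y-y\|^2.$$
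Its operator is $F_1(z)=F_0(w)$, with Jacobian
$$J_1=J_0(I+J_0)^{-1}=\lim_{t\downarrow0}\big((J_0+tI)^{-1}+I\big)^{-1}.$$
Thus $J_1\in\mathcal K$ and $\|J_1\|\le1$. The bounds (14) also hold for $F_1$ and $J_1$, because $J_1=J_0-J_0(I+J_0)^{-1}J_0$ and $\|z-w\|\le R^C$. Below, (13) is evaluated at $w$.

**Lemma 5.3.** (i) *There is an integer $k\le C\log R$ such that, on*
$$\Omega_j=\{z:\ |x_l|,|y_l|<1/4\text{ for all }l\ge j\},$$
*the function $\mathcal L_1$ does not depend on the pairs $(x_l,y_l)$ with $l\ge j+k$.*

(ii) *The saddle point $\bar z$ of $\mathcal L_1+\mu_x\|x\|^2-\mu_y\|y\|^2$ satisfies $\bar x_N\ge1$ and $\|\bar z\|\le R^C$.*

*Proof.* (i) If $|z_i|<1/4$, then $w_i\ge z_i>-1/4$, and
$$w_i-z_i=(q-1)v_i^{q+1}(1+w_i)^{-q}.$$
If $w_i\ge1$, the left side is at least $(1+w_i)/3$. In all cases, therefore, $1+w_i\le C\max\{1,v_i\}$. It follows that $\sigma(u_i,w_i)\ge cu_i$: use the term $\tanh u_i$ for $u_i\le2$ and the other term for $u_i\ge2$.

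On $\Omega_j$, (13) now gives
$$V_{l-1}+U_l\ge(1+c)(V_l+U_{l+1})\qquad(l\ge j).$$
Hence $U_l,V_l\le1$ for $l\ge j+k$. The corresponding components of $F_1$ vanish on the convex set $\Omega_j$, which proves (i).

(ii) Let $\mu_i$ be $\mu_x$ or $\mu_y$, according to the coordinate. At $\bar z$ we have $-F_{0,i}(w)=2\mu_i\bar z_i$ and $0\le\bar z\le w$. Therefore
$$\frac{v_i}{1+w_i}\le C\mu_i^{1/(q+1)},\qquad\sigma(u_i,w_i)\le1+C\mu_i^\theta u_i.\tag{15}$$
Let $S_j=V_j/\alpha+\alpha U_{j+1}$, so that $S_0=A$. Since $U_j\le A/\alpha$ and $V_j\le\alpha A$,
$$S_{j-1}-S_j\le\alpha+\alpha^{-1}+CA(\mu_x\mu_y)^{\theta/2}\le CAQ^{-\theta}.$$
For a small enough constant in $N$, we get $S_N\ge A/2$. Then $U_N\ge U_{N+1}\ge A/(4\alpha)\ge R^2$, and the first inequality in (15) makes the corresponding $w_i$ at least $cR^2$. As $\bar z_i=w_i/(1+2\mu_i)$, this gives $\bar x_N\ge1$. The norm bound follows from (14). □

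*Proof of Theorem 5.1.* Take $x,y\in\mathbb R^n$ and a uniformly random list of distinct indices $i_1,\dots,i_N$. Put
$$\Pi z=(x_{i_j},y_{i_j})_{j\le N},\qquad\varrho(z)=\sqrt{1+\delta^2\|z\|^2},\qquad\xi(z)=\Pi z/\varrho(z),$$
$$\mathcal L(z)=\mathcal L_1(\xi(z))+\mu_x\|x\|^2-\mu_y\|y\|^2.$$

*Membership in the class.* We have $\xi'=(\Pi-\xi\nabla\varrho^T)/\varrho$ and $\|\nabla\varrho\|\le\delta$. The Hessian of each component of $\xi$ has norm at most $C\delta$. By (14), the quantities $\nabla\mathcal L_1$, $\nabla^2\mathcal L_1\,\xi$ and $\xi^T\nabla^2\mathcal L_1\,\xi$ are bounded by $R^C$. The chain rule gives
$$J=\varrho^{-2}\Pi^TJ_1\Pi+\operatorname{diag}(2\mu_xI,2\mu_yI)+E,\qquad\|E\|\le\delta R^C.$$
Choose $\delta=R^{-C'}$ with $C'$ large, so that $\|E\|\le\rho\min\{\mu_x,\mu_y\}$. The first term lies in $\mathcal K$, and so does the sum of the last two. Thus Supposition 2.2 holds. The same formula gives Supposition 2.1 with $L=2$.

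Also $\|F(\Pi^T\bar z)\|\le\delta R^C$. For large $C'$, strong monotonicity and Lemma 5.3(ii) give
$$x^*_{i_N}\ge3/4,\qquad\|z^*\|\le R^C\le1/(2\delta).\tag{16}$$

*Information available to the method.* Let $n_1=\lfloor(N-1)/k\rfloor$ and fix the random bits of a method making $n_1$ queries. Simulate it by answering query $s$ with the function in which all pairs $\xi_j$, $j>sk$, are replaced by zero. Treat the output as query $n_1+1$. In the simulation, query $s$ depends only on $i_1,\dots,i_{(s-1)k}$.

For any $z$, at most $16/\delta^2$ indices $i$ have $\max\{|x_i|,|y_i|\}\ge\varrho(z)/4$. By a union bound, with probability at least
$$1-\frac{16N^2}{\delta^2(n-N)},$$
every query $z_s$ has $\xi(z_s)\in\Omega_{(s-1)k+1}$. This probability is at least $1/2$ for some $n\le R^C$.

On this event, Lemma 5.3(i) shows that the simulated and true functions agree near each query. So the two runs coincide, and $|\hat x_{i_N}|<\varrho(\hat z)/4$. If $\varrho(\hat z)\le2$, then $|\hat x_{i_N}|<1/2$. Otherwise $\|\hat z\|\ge1/\delta$. In both cases (16) gives
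$$\|\hat z-z^*\|\ge1/4\ge R^{-C}\|z^*\|.$$
Averaging over the random bits yields one fixed list of indices for which this happens with probability at least $1/2$. Since $n_1+1\ge N/k$, the first assertion follows.

Finally, restart a method that halves the expected distance $C\log R$ times. By Markov's inequality it reaches relative accuracy below $R^{-C}$ with probability above $1/2$. This gives the second assertion. □

## 6. Conclusions.

For fixed $\kappa>1$, Theorems 4.2 and 5.1 show that pointwise diagonal structure changes the dimension-free complexity of (1) from $Q$ to $Q^{\theta+o(1)}$. The exponent $\theta$ is the classical contraction factor of the conjugate gradient method at condition number $\kappa$.

The factor $\Gamma(R)$ is large, and the method is meant to establish the exponent rather than to compete in practice. The lower bound also applies to strongly monotone equations with Jacobians in $\mathcal K$, since these include (1). The upper bound uses the saddle function and is not proved for general equations.
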